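\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Constructing a Chain Event Graph by Iterating a Single Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Chain Event Graph (CEG) is the compact form of a staged tree in which vertices with identical futures are identified. \citet{shenvi2020} build it by a backward recursion through the layers of the tree, and state that the recursion is correct, that it can stop at the first round that changes nothing, and that it loses no information. We give a short, self-contained proof. The layers turn out to be unnecessary: every round applies one and the same map, which merges all vertices having the same colour and the same outgoing edges. A three-line induction describes the iterates of this map and proves correctness. The stopping criterion then says only that the iteration has reached a fixed point. One definition must be corrected for the theorem to hold on all trees: layers have to be measured by longest rather than shortest paths. We give a counterexample to the printed version, and show that our proof covers every tree on which that version succeeds.
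\end{abstract}

\section{Introduction}

In many processes, what has already happened determines which events can happen next. A patient who declines a treatment, for example, has no response to it. An event tree describes such a process by listing its possible histories, which need not have equal lengths. Colouring the vertices that share a transition distribution turns it into a \emph{staged tree}.

Staged trees are large and repetitive. The Chain Event Graph (CEG) of \citet{smith2008} removes the repetition by keeping one copy of each coloured subtree; see \citet{collazo2018} for a general account. Since model selection returns a staged tree, a procedure is needed for passing from the tree to its CEG.

\citet{silander2013} gave such a procedure for stratified trees. \citet{shenvi2020} extended it to arbitrary staged trees. Their main result is that merging vertices layer by layer, starting from the leaves, yields the CEG (their Theorem~1), and that the first round without a merger is the optimal moment to stop (their Theorem~2). They prove the first statement by taking subtree isomorphisms apart and reassembling them. For the second they use a separate argument, which carries a repeated subtree down through the layers to reach a contradiction. They also show that the CEG determines the tree (their Theorem~3).

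This paper does three things. First, it derives correctness and optimal stopping from one short lemma. In a tree, distinct vertices have distinct children, and this alone forces mergers to occur one layer at a time, whether or not the algorithm asks for it. So the recursion is the iteration of a fixed map, and the validity of stopping needs no structural argument of its own. Secondly, it recovers the tree from the CEG in a few lines, by the standard device of unfolding. Thirdly, it repairs the definition of the layers and identifies exactly the trees for which the repair matters. The proofs use no outside results.

Section~\ref{sec:notation} fixes notation and gives the counterexample. Section~\ref{sec:algorithm} describes the recursion, states the theorems and discusses earlier work. Section~\ref{sec:comparison} compares the two definitions of the layers, and Section~\ref{sec:discussion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

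\section{Notation and Preliminaries}\label{sec:notation}

Our graphs are finite and directed. Each vertex $v$ has a colour $c(v)$, and an edge from $v$ to $v'$ with label $l$ is a triple $(v,v',l)$. Isomorphisms preserve colours and labels. As in \citet{shenvi2020},
\begin{itemize}
\item the edges leaving a vertex are distinguished by their labels, so we may write $vl$ for the end of the edge that leaves $v$ with label $l$;
\item vertices of the same colour have the same set of outgoing labels.
\end{itemize}
The phrase ``for all $l$'' refers to the outgoing labels of the vertices in question. If edges are matched by edge colours in place of fixed labels, those colours serve as the labels.

A \emph{staged tree} $\calS$ is such a graph that is a rooted tree with at least one edge, directed away from its root $v_0$. Its non-leaf vertices are \emph{situations}, and their colour classes are \emph{stages}. We give all the leaves one extra colour. The transition probability of an edge depends only on its label and the colour of its initial vertex, so probabilities are carried along by everything below.

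The \emph{height} $h(v)$ is the number of edges in a longest path from $v$ to a leaf, and $m=h(v_0)$ is the \emph{depth} of $\calS$. Write $v\sim w$ if the subtrees rooted at $v$ and $w$ are isomorphic; this implies $h(v)=h(w)$. The leaves form one class of $\sim$, and the other classes are the \emph{positions}. A subtree consists of its root and the disjoint subtrees at the children of that root. Hence, for $i\geq0$,
\begin{align}
v\sim w &\iff c(v)=c(w) \text{ and } vl\sim wl \text{ for all } l, \label{eq:sim}\\
h(v)<i+1 &\iff h(vl)<i \text{ for all } l. \label{eq:height}
\end{align}

Call an equivalence relation on the vertices of a graph \emph{compatible} if, whenever $v$ and $w$ are related, $c(v)=c(w)$ and $vl$ is related to $wl$ for all $l$. \emph{Merging} its classes gives a graph whose vertices are the classes $[v]$, with colours and edges defined by
\begin{equation}\label{eq:quotient}
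c([v])=c(v),\qquad [v]\,l=[vl].
\end{equation}
These identities persist through any succession of mergers. They show that the same label sequences can be followed from $v$ as from $[v]$, and meet the same colours. In particular, merging preserves longest and shortest distances to the leaves.

\begin{definition}[Chain Event Graph]
The CEG $\calC$ of $\calS$ is obtained by merging the classes of $\sim$, which is compatible by \eqref{eq:sim}. The class of the leaves is the \emph{sink} $w_\infty$.
\end{definition}

This is the definition of \citet{shenvi2020}, with classes in place of chosen representatives.

\begin{definition}[Twins]
Vertices $x,y$ of a graph are \emph{twins} if $c(x)=c(y)$ and $xl=yl$ for all $l$.
\end{definition}

Being twins is a compatible equivalence relation. It is exactly the test of Shenvi and Smith: the two vertices lie in one stage, and each edge $(x,v',l)$ is accompanied by an edge $(y,v',l)$. Their \emph{layered algorithm} divides the vertices into layers $V^{-k}$, where $V^{0}$ consists of the leaves. In round $i=1,\dots,m$ it simultaneously merges the twins within $V^{-(i-1)}$.

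\subsection{Why not Shortest Paths?}\label{sec:shortest}

Let $d(v)$ be the number of edges in a \emph{shortest} path from $v$ to a leaf. The definition printed in \citet{shenvi2020} is $V^{-k}=\{v:d(v)=k\}$. A vertex can then be examined before its children have been merged, and the algorithm can fail.

\begin{example}\label{ex:referral}
At $v_0$ a patient is either discharged, which leads to a leaf, or referred, which leads to $v_1$. At $v_1$ the patient is sent to one of two clinics, $u_1$ or $u_2$. At $u_j$ the patient either declines treatment, which leads to a leaf, or accepts it, which leads to $z_j$. At $z_j$ the treatment succeeds or fails, and both edges lead to leaves. The stages are $\{v_0\}$, $\{v_1\}$, $\{u_1,u_2\}$ and $\{z_1,z_2\}$. These are also the positions, so $\calC$ has five vertices. The depth is $4$.

The printed layers are $V^{-1}=\{v_0,u_1,u_2,z_1,z_2\}$ and $V^{-2}=\{v_1\}$. Round~2 merges $z_1$ with $z_2$. It does not merge $u_1$ with $u_2$, which are not twins when it begins. Rounds~3 and~4 change nothing. With or without early stopping, the output has six vertices and is not the CEG.
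\end{example}

We therefore take $V^{-k}=\{v:h(v)=k\}$. The two definitions agree when all root-to-leaf paths have equal length. We return to the printed one in Section~\ref{sec:comparison}.

\section{A Recursive Algorithm without Layers}\label{sec:algorithm}

For a graph $\calG$, let $M(\calG)$ be the result of merging \emph{all} its classes of twins, wherever they lie.

\medskip
\noindent\textbf{Step 1: Initialisation.} Set $\calG_0=\calS$.

\smallskip
\noindent\textbf{Step 2: Iteration.} In round $i=1,2,\dots$, set $\calG_i=M(\calG_{i-1})$.

\medskip
Write $[v]_i$ for the vertex of $\calG_i$ to which a vertex $v$ of $\calS$ is sent. The following lemma, proved in Appendix~\ref{proof:lemma}, describes every graph in the sequence.

\begin{lemma}\label{lem:key}
For distinct vertices $v,w$ of a staged tree and every $i\geq0$,
\[
[v]_i=[w]_i \iff v\sim w \text{ and } h(v)<i.
\]
\end{lemma}

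The three theorems below are numbered as in \citet{shenvi2020}. The first is read off from the lemma in Appendix~\ref{proof:1}.

\begin{theorem}[Correctness]\label{thm:1}
Let $\calS$ be any staged tree, of depth $m$, and let $i\geq1$. Two vertices $v,w$ of height $i-1$ are twins in $\calG_{i-1}$ if and only if $v\sim w$; for situations, this means that they share a position. No other two distinct vertices of $\calG_{i-1}$ are twins. Thus $\calG_0,\dots,\calG_m$ are the graphs of the layered algorithm, and $\calG_i=\calC$ for all $i\geq m$.
\end{theorem}

To speak of optimal stopping we must say what the decision to stop may depend on, since $\calG_0$ already determines $\calC$. Shenvi and Smith argue that one round that changes the graph cannot be told apart from another. Accordingly, a \emph{stopping rule} decides after each round whether to halt, knowing $m$ and which of the rounds so far have changed the graph. It is \emph{valid} if it returns the CEG on every staged tree. The next theorem is proved in Appendix~\ref{proof:2}, where we also treat rules that see the whole processed part of the tree.

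\begin{theorem}[Optimal stopping]\label{thm:2}
Let $r$ be the first round that merges nothing.
\begin{enumerate}
\item[(a)] $\calG_i\cong\calC$ if and only if $i\geq r-1$. If $\calG_s\cong\calG_{s-1}\not\cong\calG_{s-2}$, then $s=r$, and so $\calG_s=\calC$.
\item[(b)] Halting after round $\min(r,m)$ is a valid stopping rule, and no valid rule halts earlier on any staged tree.
\end{enumerate}
\end{theorem}

Finally, the construction can be reversed. The inverse is given in Appendix~\ref{proof:3}.

\begin{theorem}[Preservation of information]\label{thm:3}
Sending a staged tree to its CEG is a bijection between the isomorphism classes of staged trees and those of CEGs.
\end{theorem}

\subsection{Related Work}

The backward algorithm for CEGs is due to \citet{silander2013} in the stratified case. Its general form and the three theorems, apart from the change of layers and our formalisation of optimality, are due to \citet{shenvi2020}. The algorithm is used in the package \texttt{cegpy} \citep{walley2022}, whose code, we believe, already orders vertices by longest paths.

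The underlying construction is older. Identifying isomorphic subtrees is known as DAG compression \citep{downey1980,ingels2023}. That it loses no information is known for unordered trees \citep{godin2010}, and our proof of Theorem~\ref{thm:3} is the usual unfolding argument. A staged tree can also be read as an acyclic deterministic automaton with outputs. \citet{revuz1992} minimises acyclic automata by merging twins in order of height; see also \citet{berstel2010}. The twin criterion in Theorem~\ref{thm:1} is essentially his, and we claim no priority for the use of height. Repeatedly merging states with identical transitions appears in the theory of definite automata \citep{perles1963}. Stopping an iteration of partitions when it stabilises is familiar from \citet{moore1956}.

The shortest route we can assemble from this literature takes Revuz's induction over the layers for correctness and adds the descent argument of Shenvi and Smith for stopping. The second step cannot be left to the general theory, because early stopping by layers is false for general acyclic graphs. For instance, the graph $\calG_2$ of Example~\ref{ex:referral} has nothing to merge at height~$1$ but has twins at height~$2$. Lemma~\ref{lem:key} replaces both steps. Its induction is no longer than the one needed for correctness alone, it involves no schedule of layers, and it makes the descent argument unnecessary. This is the simplification that we claim.

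\section{Comparison of the Layerings}\label{sec:comparison}

Table~\ref{tab:example} follows Example~\ref{ex:referral} through each version of the algorithm.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
\textbf{Rounds completed} & 0 & 1 & 2 & 3 & 4\\ \hline
No layers, or layers by longest path & 13 & 7 & 6 & 5 & 5\\
Layers by shortest path & 13 & 7 & 6 & 6 & 6
\end{tabular}
\caption{Numbers of vertices for Example~\ref{ex:referral}. The CEG has five.}
\label{tab:example}
\end{table}

Changing the layers gives up nothing: whenever the printed algorithm works, it is the iteration of $M$. This is the content of the next proposition, proved in Appendix~\ref{proof:prop}. It is not needed for the three theorems.

\begin{proposition}\label{prop:printed}
The layered algorithm with $V^{-k}=\{v:d(v)=k\}$ ends in the CEG if and only if $d(v)=h(v)$ for every situation $v$ that shares its position with another. In that case its graphs are $\calG_0,\dots,\calG_m$, and two situations of $V^{-(i-1)}$ share a position if and only if they are twins in $\calG_{i-1}$. In particular, Theorem~\ref{thm:2} describes its stopping time too.
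\end{proposition}

\section{Discussion}\label{sec:discussion}

The CEG of a staged tree is the fixed point reached by repeatedly merging twins. Layers remain useful in an implementation, because they tell us where to look. By Theorem~\ref{thm:1}, round $i$ may search any set that contains the vertices of height $i-1$, and the result is the same. The shortest-path layers fail because they need not contain those vertices.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof for Lemma~\ref{lem:key}}\label{proof:lemma}

We use induction on $i$. For $i=0$ both sides are false. Suppose the statement holds for $i$, and let $v\neq w$. Since $\calS$ is a tree, $vl\neq wl$ for every common label $l$, so the hypothesis applies to each of these pairs. Hence
\begin{align*}
[v]_{i+1}=[w]_{i+1}
&\iff c(v)=c(w) \text{ and, for all } l,\ [vl]_i=[wl]_i\\
&\iff c(v)=c(w) \text{ and, for all } l,\ vl\sim wl \text{ and } h(vl)<i\\
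&\iff v\sim w \text{ and } h(v)<i+1.
\end{align*}
The first line is the definition of $M$ together with \eqref{eq:quotient}, the second is the hypothesis, and the third is \eqref{eq:sim} and \eqref{eq:height}. \qed

\subsection{Proof for Theorem~\ref{thm:1}}\label{proof:1}

By Lemma~\ref{lem:key}, the vertices of height $i-1$ are still unmerged in $\calG_{i-1}$. The images of $v$ and $w$ are distinct twins in $\calG_{i-1}$ exactly when $[v]_{i-1}\neq[w]_{i-1}$ and $[v]_i=[w]_i$. By the lemma, this says that $v\neq w$, $v\sim w$ and $h(v)=i-1$. This proves both claims about twins, and shows that restricting round $i$ to height $i-1$ changes nothing.

Only the root has height $m$, so $v\neq w$ and $v\sim w$ imply $h(v)<m$. For $i\geq m$ the lemma therefore reads $[v]_i=[w]_i\iff v\sim w$, which means that $\calG_i=\calC$. \qed

\subsection{Proof for Theorem~\ref{thm:2}}\label{proof:2}

(a) Each round before $r$ lowers the number of vertices. The graph $\calG_{r-1}$ is a fixed point of $M$, so the sequence is constant from there on. Its eventual value is $\calC$ by Theorem~\ref{thm:1}. Both assertions follow.

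(b) Validity follows from (a) and $\calG_m=\calC$. Suppose a rule halts on some tree after round $i<\min(r,m)$, so that every round so far has changed the graph. Consider the complete binary tree of depth $m$, with labels $0,1$ and one colour for each height. By Theorem~\ref{thm:1}, each of its rounds $1,\dots,m$ merges something. The rule therefore halts after round $i$ on this tree too, before the CEG is reached, and is not valid. \qed

\begin{remark}
Part (b) remains true if, after round $i$, the rule may inspect the whole coloured and labelled forest $F$ of vertices of height less than $i$. Let $i<\min(r,m)$. Round $i$ merged two vertices $v\sim w$ of height $i-1$, which are roots of $F$. Build a new tree on $F$, using fresh colours and labels, as follows. Give $v$ and $w$ separate parents $v'$ and $w'$ of one colour, each with a single outgoing edge bearing the same label. (Situations with one outgoing edge are allowed here and in \citealp{shenvi2020}.) Give $v'$, $w'$ and the other roots of $F$ a common parent, which has height $i+1\leq m$. Add a path above it to bring the depth to $m$. All new vertices have height at least $i$, so the rule has the same information as before. But $v'\sim w'$ are not merged until round $i+1$.
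\end{remark}

\subsection{Proof for Theorem~\ref{thm:3}}\label{proof:3}

The root $[v_0]$ of $\calC$ is its only vertex with no incoming edge. Let $T(\calC)$ be the tree whose vertices are the label sequences that can be followed from this root, including the empty one. Join each sequence to its extension by $l$ with an edge labelled $l$, and give each sequence the colour of the vertex it reaches.

By \eqref{eq:quotient}, exactly these sequences can be followed from $v_0$ in $\calS$, and they reach the same colours. Each vertex of $\calS$ is reached by exactly one sequence, so $T(\calC)\cong\calS$. As $T(\calC)$ is built from $\calC$ alone, isomorphic CEGs come from isomorphic trees. By the definition of a CEG, isomorphic trees have isomorphic CEGs, and every CEG comes from a staged tree. So the map is a bijection with inverse $T$. \qed

\subsection{Proof for Proposition~\ref{prop:printed}}\label{proof:prop}

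$\Leftarrow$ By Theorem~\ref{thm:1} and the hypothesis, distinct twins of $\calG_{i-1}$ have $d=h=i-1$. So they lie in the layer examined in round $i$, and by induction the algorithm produces the graphs $\calG_i$. If two distinct situations of that layer share a position, they have height $i-1$ and so are twins. Conversely, distinct twin situations share a position, again by Theorem~\ref{thm:1}.

$\Rightarrow$ The algorithm merges only twins, so by \eqref{eq:sim} and induction it identifies only pairs $v\sim w$. If it ends in the CEG, a count of vertices shows that it identifies all such pairs. Distinct situations $v\sim w$ can be merged only in round $d(v)+1$. They are twins when that round begins, so for each $l$ the distinct vertices $vl\sim wl$ were merged in an earlier round. Hence $d(vl)<d(v)$ for all $l$. Repeating this down a longest path from $v$ gives $h(v)\leq d(v)$, and so $h(v)=d(v)$. \qed

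\end{document}
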